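# Exact Projection Complexity of a Fixed Decomposable Saddle-Point Objective in the Many-Block Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decomposition methods for saddle-point problems alternate between small block computations and projections onto the players' global constraints. We fix the block objective and ask how accurate any method can be after $k$ rounds of projections, in the worst case over the convex constraint sets. We assume a nondegeneracy condition, a compact set containing each block of the primal-dual solution, and a convex block-separable loss. We then determine the minimax error exactly as the number of blocks grows. It is the value of an optimization problem over martingales in a single block, and a variant of the alternating direction method of multipliers (ADMM) comes arbitrarily close to it. We draw two consequences for strongly convex-strongly concave objectives. For each nondegenerate smooth objective without local constraints, symmetric ADMM with two constant penalties approaches the best linear rate of any method. For each Lipschitz objective with nontrivial compact local sets, no uniform linear rate is possible, and we find the sharp constant in the optimal sublinear rate.

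## I. Introduction

In many zero-sum games the payoff is a sum of small local terms, while each player has a constraint that ties all of its decisions together. Jamming of parallel channels [1] and routing against an adversary [2] are examples. We consider

$$
\min_{x_a\in X_a\cap Z_a^N}\ \max_{x_b\in X_b\cap Z_b^N}\ \frac1N\sum_{i=1}^N f(x_{a,i},x_{b,i}). \tag{1}
$$

The local sets $Z_p\subseteq\mathbb R^{d_p}$ and the global sets $X_p\subseteq\mathbb R^{Nd_p}$, $p\in\{a,b\}$, are closed and convex. The function $f$ is continuous and convex-concave on $Z_a\times Z_b$. Different functions $f_1,\dots,f_m$ fit this form if their sum is treated as one block. Our upper bounds then apply to the given problem, and our lower bounds to its replications.

Karabag, Fridovich-Keil and Topcu [2] proved asymptotic convergence of saddle-point ADMM (SP-ADMM), a method introduced in [3]. They asked whether it has the non-asymptotic guarantees of ordinary ADMM [4]. Their setting suggests a stronger question. The blocks are small enough to be understood completely, so the only black boxes are the two projections. Given this particular $f$, what is the best possible way to use them?

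This paper makes three contributions.

1. For each nondegenerate objective, compact prior on the solution, convex block-separable loss and horizon $k$, we identify the minimax error as $N\to\infty$ (Theorem 1). A method with the projection and multiplier updates of SP-ADMM and a modified block step comes arbitrarily close to it for every $N$. The lower bound allows randomization, unlimited computation and $o(N)$ parallel projections per round.
2. For strongly convex-strongly concave objectives, the ordinary block step is enough. We find the optimal linear rate of each nondegenerate smooth objective without local constraints (Proposition 1). For Lipschitz objectives with nontrivial compact local sets, we find the optimal sublinear rate and its constant (Proposition 2). In particular, the square-root dependence on the condition number in [4] does not extend to saddle-point problems, whatever the method.
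3. We determine the order of the minimax error for the two objectives studied in [2].

Throughout, the worst case is over all global sets, and the lower bounds fix $k$ before taking $N$ large.

## II. Related Work

*Rates of splitting methods:* ADMM is a form of Douglas–Rachford splitting, and its symmetric version is Peaceman–Rachford splitting [5], [6]. Tight linear rates of these methods over classes of functions or operators appear in [4], [7]–[9]. These works do not bound other algorithms. Varying step sizes accelerate splitting under strong convexity [10], [11], and [12] gives a class-wise lower bound with the sharp leading constant. The schedule in Proposition 2 belongs to this family. Our contribution there is the lower bound for each individual objective.

*Optimal methods:* Exact minimax results are known for smooth minimization [13], fixed-point problems [14] and linearized ADMM [15]. Lower bounds of the optimal order are known for strongly convex-strongly concave problems [16]. In these results the adversary chooses the objective from a class. Here the objective is prescribed and known to the method, so its shape determines both the answer and the optimal algorithm. We know of no earlier exact result of this kind, even for minimization. Our hard sets use the staggered offsets of Nemirovski's parallel lower bound [17].

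*Message passing and martingale duality:* The closest analogue is the optimality of Bayesian approximate message passing among first-order methods [18]. That theorem concerns Gaussian matrices and a known signal distribution, whereas our constraints and solutions are adversarial. We borrow martingale splitting through convex envelopes from Aumann and Maschler [19]. The conversion of martingale inequalities into algorithms follows an idea from online learning [20].

## III. Notation and Preliminaries

### A. Notation

The subscript $p$ denotes a player, $i$ a block, and $t$ a round. We write $|\cdot|$ for the Euclidean norm within a block. For vectors with $N$ blocks, $\langle y,y'\rangle=\frac1N\sum_i y_i\cdot y_i'$, and $\|\cdot\|$ is the associated norm. A quadratic form on one block is applied to $N$ blocks by averaging. The projection onto $X$ is $\Pi_X$, and the indicator function of $Z$ is $I_Z$.

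### B. Preliminaries

Let $\Gamma$ be the set of pairs $u=(x,w)$ with $x\in Z_a\times Z_b$ and
$$
w_a\in\partial_a(f+I_{Z_a})(x),\qquad w_b\in\partial_b(-f+I_{Z_b})(x).
$$
This is a maximal monotone graph [21]. A *KKT point* is a vector $u^*=(x^*,w^*)\in\Gamma^N$ such that, for both players,
$$
x_p^*\in X_p,\qquad \langle w_p^*,y-x_p^*\rangle\ge0\quad\text{for all }y\in X_p. \tag{2}
$$
Then $x^*$ is a saddle point of (1). An *instance* consists of $X_a$, $X_b$ and a KKT point.

A *$k$-round method* knows $f$, the local sets and $N$, but not the global sets. In each round it submits at most $J_N$ points to each player and receives their projections, where $J_N=o(N)$. It may use randomness and arbitrary computation between rounds.

## IV. Saddle-Point Alternating Direction Method of Multipliers

Given $u^{t-1}=(x^{t-1},w^{t-1})$ and penalties $\rho_{p,t}>0$, the *projection step* computes $\tilde u^t=(\tilde x^t,\tilde w^t)$ by
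$$
\tilde x_p^t=\Pi_{X_p}\big(x_p^{t-1}-w_p^{t-1}/\rho_{p,t}\big),\qquad 
\tilde w_p^t=w_p^{t-1}+\rho_{p,t}(\tilde x_p^t-x_p^{t-1}). \tag{3}
$$

**Algorithm 1 (symmetric SP-ADMM).** Start from $u^0$. For $t=1,2,\dots$:

1. Perform the projection step (3).
2. For each $i$, let $u_i^t$ be the unique point of $\Gamma$ with $\rho_{p,t}x_{p,i}^t+w_{p,i}^t=\rho_{p,t}\tilde x_{p,i}^t+\tilde w_{p,i}^t$ for both players.

Line 2 solves the penalized block saddle-point problem of [2]. The method of [2] computes the same $x^t$ but keeps $w^t=\tilde w^t$. Its variables $z$ and $\lambda$ are our $\tilde x$ and $-\tilde w$.

The pair $\tilde u^t$ satisfies (2). Comparing it with a KKT point gives
$$
\langle \tilde x_p^t-x_p^*,\tilde w_p^t-w_p^*\rangle\le0. \tag{4}
$$
Step (3) also leaves $\rho x_p-w_p$ unchanged, where $\rho=\rho_{p,t}$. Hence
$$
\|\rho(\tilde x_p^t-x_p^*)+(\tilde w_p^t-w_p^*)\|\le\|\rho(x_p^{t-1}-x_p^*)-(w_p^{t-1}-w_p^*)\|. \tag{5}
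$$
Our main result says that, in the worst case, no method extracts more than (5) from a round of projections.

## V. Optimal Methods for a Given Objective

### A. The Minimax Error

Fix a compact set $G\subseteq\Gamma$ and a continuous function $c:G\to\mathbb R$ with $\min c<1$. An instance is *admissible* if every $u_i^*$ lies in $G$ and $\frac1N\sum_i c(u_i^*)\le1$. Taking $c=0$ leaves only the blockwise bound. A scaled squared distance gives the usual initial-distance condition.

A method outputs $o_1,\dots,o_N$ in a compact convex set $O$ and incurs the loss $\frac1N\sum_i\ell(o_i,u_i^*)$. The function $\ell$ is continuous, and convex in its first argument. Examples are the squared distance and, for compact local sets, the Lagrangian gap $f(o_a,x_b)-f(x_a,o_b)-w\cdot(o-x)$. The method knows $G$, $c$ and $\ell$.

**Assumption 1.** For each player $p$ and all $\alpha,\beta\ge0$ that are not both zero, $\alpha x_p-\beta w_p$ is not constant on $G$.

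This excludes degenerate cases. For example, if $\rho x_p-w_p$ is a known constant, one projection reveals $x_p^*$.

A *scheme* is a random point $u^*\in G$ together with finite $\sigma$-fields $\mathcal F_0\subseteq\dots\subseteq\mathcal F_k$. One should think of $\mathcal F_t$ as what is known about a typical block after $t$ rounds. Put $\bar u^t=\mathbb E[u^*\mid\mathcal F_t]$ for $t\le k$ and $\bar u^{k+1}=u^*$. Write $(\zeta^t,\xi^t)=\bar u^t-\bar u^{t-1}$ and define the moments
$$
A_{p,t}=\mathbb E|\zeta_p^t|^2,\quad B_{p,t}=\mathbb E|\xi_p^t|^2,\quad C_{p,t}=\mathbb E\,\zeta_p^t\cdot\xi_p^t,\quad \varphi_{p,t}=\sum_{s>t}C_{p,s}.
$$
The scheme is *feasible* if $\mathbb E\,c(u^*)\le1$ and the *slacks* are nonnegative:
$$
\sqrt{A_{p,t}B_{p,t}}-\varphi_{p,t-1}-\varphi_{p,t}\ge0,\qquad p\in\{a,b\},\ 1\le t\le k. \tag{6}
$$
Condition (6) says that the conditional means satisfy (5) in mean square for every $\rho>0$.

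For a distribution $\pi$ on $G$, let $r(\pi)=\min_{o\in O}\mathbb E_\pi\ell(o,u)$. The *risk* of a scheme is the expectation of $r$ at the conditional law of $u^*$ given $\mathcal F_k$. Define
$$
V_k=\sup\{\text{risk of a feasible scheme}\}.
$$

We next describe the matching algorithm. Its parameters are $\theta\ge0$, weights $\omega_{p,t}\ge0$ and penalties $\rho_{p,t}>0$. Let
$$
R_t(u)=\sum_p\frac{\omega_{p,t}}{2\rho_{p,t}}|\rho_{p,t}x_p-w_p|^2,\qquad
T_t(u)=\sum_p\frac{\omega_{p,t}}{2\rho_{p,t}}|\rho_{p,t}x_p+w_p|^2,
$$
and let $S_t(u)=T_t(u)-R_t(u)=2\sum_p\omega_{p,t}\,x_p\cdot w_p$. On $H=\operatorname{conv}G$, define the convex functions
$$
U_k(u)=\min\Big\{\mathbb E_\pi\Big[\theta c+\sum_{t=1}^kS_t\Big]-r(\pi):\ \pi\text{ is a distribution on }G\text{ with mean }u\Big\},
$$
$$
U_{t-1}=R_t+\operatorname{vex}(U_t-T_t),\qquad t=k,\dots,1. \tag{7}
$$
Here $\operatorname{vex}$ is the convex envelope on $H$. These functions do not depend on $N$ or on the global sets.

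**Algorithm 2 (envelope SP-ADMM).** Set $\Lambda_{i,0}=0$. For $t=1,\dots,k$:

1. For each $i$, choose $u_i^{t-1}\in\arg\min_H(U_{t-1}+\Lambda_{i,t-1})$.
2. Perform the projection step (3).
3. Set $\Lambda_{i,t}(u)=\Lambda_{i,t-1}(u)+S_t(u-\tilde u_i^t)-S_t(u)$.

Output a minimizer $o_i\in O$ of $\max_{u\in G}\{\ell(o,u)-\theta c(u)-\sum_tS_t(u-\tilde u_i^t)\}$.

Each $\Lambda_{i,t}$ is affine. Thus a block stores only weighted sums of its past projection outputs, and Line 1 is a convex problem in one block.

**Theorem 1.** *Under Assumption 1, the following hold for every $k\ge1$.*

*(a) For every $N$ and every admissible instance, the loss of Algorithm 2 is at most $\theta-\min U_0$. Moreover,*
$$
\inf_{\theta,\omega,\rho}\big(\theta-\min U_0\big)=V_k .
$$

*(b) Every $k$-round method satisfies*
$$
\liminf_{N\to\infty}\ \sup_{\text{admissible instances}}\ \mathbb E[\text{loss}]\ \ge\ V_k .
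$$
*This remains true if each $X_p$ is restricted to be a ball intersected with $k+1$ half-spaces.*

Appendix A contains the proof. It treats the players separately and never uses monotonicity of $G$. The theorem therefore also holds with one player, which is ordinary decomposable minimization, and for KKT points of nonconvex blocks.

### B. Strongly Convex-Strongly Concave Objectives

A *chord* is a difference $(\Delta x,\Delta w)$ of two points of $\Gamma$. Its moment vector is
$$
(A_p,B_p,C_p)_{p=a,b}=(|\Delta x_p|^2,|\Delta w_p|^2,\Delta x_p\cdot\Delta w_p)_{p=a,b}.
$$
Let $\mathcal K$ be the closed convex cone generated by these vectors.

In a *chord scheme*, $\mathcal F_0$ reveals two points of $\Gamma$ and a level $t\in\{1,\dots,k+1\}$. A fair coin selects $u^*$ from the two points, and the coin is revealed at level $t$. Any finite nonnegative combinations $m_1,\dots,m_{k+1}$ of chord moment vectors are, up to a common positive factor, the moments of a chord scheme.

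For $\delta\in(0,1)$, put $\gamma^2=(1-\delta)/(1+\delta)$. Given $m=(A_p,B_p,C_p)_p$, consider
$$
m_t=(1-\gamma^2)\gamma^{2t-2}m\quad(t\le k),\qquad m_{k+1}=\gamma^{2k}m. \tag{8}
$$
The slacks of this sequence are $\gamma^{2t-2}(1+\gamma^2)(\delta\sqrt{A_pB_p}-C_p)$. This leads to the definitions
$$
\delta(f)=\min\big\{\delta\ge0:\ \text{some nonzero }m\in\mathcal K\text{ has }C_p\le\delta\sqrt{A_pB_p}\text{ for both }p\big\},
$$
$$
\gamma(f)=\sqrt{\frac{1-\delta(f)}{1+\delta(f)}}.
$$
Thus $\delta(f)$ measures how weakly the changes in each player's variable and gradient can be correlated, for both players at once.

In the next two propositions, a method also receives a starting point $u^0$, and $\hat x$ denotes its output.

**Proposition 1.** *Let $Z_p=\mathbb R^{d_p}$, and let $f$ be strongly convex-strongly concave with Lipschitz gradient. Suppose that Assumption 1 holds with $\Gamma$ in place of $G$. Then $0<\gamma(f)<1$, and:*

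*(a) For every $\gamma>\gamma(f)$, there are constant penalties $\rho_a,\rho_b$ and a constant $K$ with the following property. For all $N$, all instances and all $u^0\in\Gamma^N$, Algorithm 1 satisfies $\|x^k-x^*\|\le K\gamma^k\|x^0-x^*\|$. The method of [2] satisfies this bound with $(1+\gamma)/2$ in place of $\gamma$.*

*(b) For every $\gamma\in(0,\gamma(f))$, every $k$-round method and all large $N$, some instance and starting point give $\mathbb E\|\hat x-x^*\|^2>\gamma^{2k}\|x^0-x^*\|^2$.*

The proof is in Appendix B. For these objectives, no form of momentum, memory or adaptive penalty selection improves on the worst-case rate of well-tuned symmetric SP-ADMM.

For example, let $f=\frac12(x_a^2-x_b^2)+\chi x_ax_b$ with $\chi\ne0$. Every chord has $\Delta x\cdot\Delta w=|\Delta x|^2$ and $|\Delta w|=\kappa|\Delta x|$, where $\kappa=\sqrt{1+\chi^2}$ is the condition number. Hence $\delta(f)\ge1/\kappa$. Adding the moment vectors of the two coordinate chords gives equality. For large $\kappa$, every method therefore needs order $\kappa\log(1/\varepsilon)$ rounds on this one objective, compared with $\sqrt\kappa\log(1/\varepsilon)$ for minimization [4].

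In [2] the local sets are compact, and this changes the answer.

**Proposition 2.** *Let $Z_a$ and $Z_b$ be compact with more than one point each, and let $f$ be Lipschitz. Suppose that the largest $\mu$ for which $f$ is $\mu$-strongly convex-strongly concave is positive. Put $D=\|2\mu(x^0-x^*)-(w^0-w^*)\|$.*

*(a) With $\rho_{p,t}=2\mu t$, Algorithm 1 satisfies $\|x^k-x^*\|\le D/((2k+1)\mu)$ for all $k\ge1$, all $N$, all instances and all starting points.*

*(b) Let $\varepsilon>0$, and let $k$ be large enough depending on $f$ and $\varepsilon$. For every $k$-round method and all large $N$, some instance and starting point give $D>0$ and*
$$
\mathbb E\|\hat x-x^*\|^2\ge(1-\varepsilon)\frac{D^2}{(2\mu k)^2}.
$$

The proof is in Appendix C.

## VI. Examples

We apply Theorem 1 to the two objectives of [2]. The worst case is still over all convex global sets, not only budgets or flow polytopes. We take $c=0$ and, unless stated otherwise, $G=\{u\in\Gamma:|w_a|,|w_b|\le W\}$. The loss is the squared error in one player's variable $x_q$. Assumption 1 holds for each set $G$ below.

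Suppose that $\Delta x\cdot\Delta w\ge\mu|\Delta x_q|^2$ on chords, and let $e_t=\mathbb E|x_q^*-\bar x_q^t|^2$. Apply this inequality to two copies of $u^*$ that are conditionally independent given $\mathcal F_t$. It gives $\varphi_{a,t}+\varphi_{b,t}\ge\mu e_t$. So a feasible scheme satisfies
$$
\mu(e_{t-1}+e_t)\le\sum_p\sqrt{A_{p,t}B_{p,t}}. \tag{9}
$$
Its risk is $e_k$. Summing over $t$ and using the Cauchy–Schwarz inequality,
$$
2\mu k\,e_k\le\sum_p\sqrt{\operatorname{Var}x_p^*\,\operatorname{Var}w_p^*}. \tag{10}
$$
For lower bounds we use (8) with $\delta=1/(2k+1)$, for which $\gamma^{2k}=(k/(k+1))^k>1/3$.

### A. Power Allocation

Let $f=\log(1+x_b/(\sigma+x_a))$ on $[0,P]^2$, with $\sigma>0$, $W>1/\sigma$ and $q=b$. We may take $\mu=(\sigma+2P)^{-2}$, so (10) gives $V_k=O(1/k)$.

Consider three chords:

- one along $x_b=0$, with $\Delta x_a\ne0$ and $\Delta w_a=0$;
- one at $x_a=0$ that changes only $w_a$;
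- one along a line where $x_a+x_b$ is constant, with $\Delta x_b\ne0$ and $\Delta w_b=0$.

Give the third probability $\nu$, and split the rest equally. Then $C_b=0$ and $C_a=O(\nu)$, while $A_a$ and $B_a$ stay bounded below. The scheme (8) is feasible when $\nu$ is a small multiple of $1/k$, and its risk is of order $\nu$. Hence $V_k=\Theta(1/k)$.

### B. Network Routing

Let $f=x_a(x_a+x_b)$ on $[0,1]^2$, with $W\ge4$, $q=a$ and $\mu=2$. Write points as $(x_a,x_b,w_a,w_b)$. Give probability $\nu=1/(2k+2)$ to the pair $\{(\frac12,0,1,-\frac12),(0,1,1,0)\}$. Split the rest equally between $\{0,(0,1,1,0)\}$ and $\{0,(0,0,0,-1)\}$.

The averaged chord moments satisfy $C_a=0$, $C_b=\nu/2$ and $A_b,B_b\ge(1-\nu)/2$. So (8) is feasible, with risk $\gamma^{2k}\nu/16$. Together with (10), this gives
$$
\frac1{96(k+1)}\le V_k\le\frac W{4k}.
$$

Now move the box constraints into the global sets, so that $G=\{(x_a,x_b,2x_a+x_b,-x_a):x\in[0,1]^2\}$. Then $A_{a,t}=B_{b,t}=e_{t-1}-e_t$. Let $E_t=(\sqrt{B_{a,t}}+\sqrt{A_{b,t}})^2$. Minkowski's inequality gives $\sum_tE_t\le(\frac32+\frac12)^2=4$. If $e_k>0$, squaring (9) gives $1/e_t-1/e_{t-1}\ge16/E_t$. Summing yields
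$$
V_k\le\frac1{4k^2}.
$$
Keeping local constraints out of the projections makes each round cheaper, as noted in [2]. For this objective it also worsens the best possible squared error from $O(k^{-2})$ to $\Theta(k^{-1})$.

## VII. Conclusion

For a fixed nondegenerate objective with many blocks, a compact prior and a convex separable loss, the projection step of SP-ADMM loses nothing against the worst convex constraints. The remaining design problem concerns one block and is solved by the recursion (7). We do not claim that this recursion is cheap to compute for large blocks. Our results also do not cover losses that depend directly on the global sets, such as feasibility residuals, or oracles for weighted projections.

## Appendix A: Proof of Theorem 1

We use the minimax theorem [22]: for a continuous convex-concave function on a product of compact convex sets, the minimum and maximum can be interchanged. Spaces of distributions carry the weak topology.

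### A. A Strictly Feasible Scheme

Two schemes can be mixed by tossing a coin that is revealed in $\mathcal F_0$. The risk, $\mathbb Ec$ and all moments then mix linearly. The set of these data is therefore convex, and it is bounded. The slacks are concave and positively homogeneous functions of the moments.

Choose a finite subset of $G$ with the same affine hull as $G$. Let $m$ be the average moment vector of its chords. Assumption 1 gives $A_p,B_p>0$ and rules out $C_p=\sqrt{A_pB_p}$. Thus $C_p<\delta\sqrt{A_pB_p}$ for both players and some $\delta\in(0,1)$, and (8) has positive slacks.

Mix this chord scheme with a constant scheme at a minimizer of $c$, giving the latter most of the weight. The result has positive slacks and $\mathbb Ec<1$.

### B. The Guarantee of Algorithm 2

The expression minimized in the definition of $U_k$ is convex and continuous in $\pi$. So $U_k$ is convex, bounded and lower semicontinuous. By compactness and Carathéodory's theorem, the envelope of a bounded lower semicontinuous function $g$ on $H$ is lower semicontinuous and satisfies
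$$
\operatorname{vex}g(u)=\min\{\mathbb Eg(Y):\ Y\in H,\ \mathbb EY=u\}, \tag{11}
$$
with a finitely supported minimizer. Hence every $U_t$ is convex, bounded and lower semicontinuous.

Fix a block and omit its index. Let $v_t=\min_H(U_t+\Lambda_t)$. By (7), $U_{t-1}+\Lambda_{t-1}$ is the quadratic form $R_t$ plus a convex function. Optimality of $u^{t-1}$ therefore gives, for all $u\in H$,
$$
(U_{t-1}+\Lambda_{t-1})(u)\ge v_{t-1}+R_t(u-u^{t-1})=v_{t-1}+R_t(u-\tilde u^t).
$$
The equality holds because (3) preserves $\rho_{p,t}x_p-w_p$. Also, (7) implies $U_t\ge U_{t-1}+S_t$. Thus
$$
(U_t+\Lambda_t)(u)\ge(U_{t-1}+\Lambda_{t-1})(u)+S_t(u-\tilde u^t)\ge v_{t-1}+T_t(u-\tilde u^t)\ge v_{t-1}.
$$
It follows that $v_k\ge v_0=\min U_0$.

By the minimax theorem, the optimal value of the output problem is
$$
\max_\pi\Big\{r(\pi)-\mathbb E_\pi\Big[\theta c+\sum_tS_t+\Lambda_k\Big]\Big\}=-v_k,
$$
where we used that $\Lambda_k$ is affine. Consequently, every block satisfies
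$$
\ell(o_i,u_i^*)\le\theta c(u_i^*)+\sum_tS_t(u_i^*-\tilde u_i^t)-\min U_0.
$$
Average over $i$. Each term involving $S_t$ has nonpositive average by (4), and the average of $c$ is at most one. The loss is therefore at most $\theta-\min U_0$.

### C. Choice of Parameters

The definition of $V_k$ is a concave maximization over a convex set with a strictly feasible point. Hence there are multipliers $\theta,\omega_{p,t}\ge0$ such that every scheme satisfies
$$
\text{risk}+\theta(1-\mathbb Ec)+\sum_{p,t}\omega_{p,t}\big(\sqrt{A_{p,t}B_{p,t}}-\varphi_{p,t-1}-\varphi_{p,t}\big)\le V_k.
$$
We have $\sqrt{AB}=\inf_{\rho>0}\frac12(\rho A+B/\rho)$. Restricting $\rho$ to $[\epsilon',1/\epsilon']$ increases this infimum by at most $\epsilon'\max(A,B)$.

After this substitution, the expression is affine in the data of the scheme and convex in the penalties. Apply the minimax theorem on the closure of the set of data. For every $\varepsilon>0$, we obtain penalties such that every scheme satisfies
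$$
\mathcal L:=\text{risk}+\theta(1-\mathbb Ec)+\sum_t\mathbb E\big[R_t(u^*-\bar u^{t-1})-T_t(u^*-\bar u^t)\big]\le V_k+\varepsilon. \tag{12}
$$
Here we used orthogonality of martingale increments. The same orthogonality gives
$$
\mathcal L=\theta+\text{risk}-\mathbb E\Big[\theta c(u^*)+\sum_tS_t(u^*)\Big]-\sum_t\mathbb E\big[R_t(\bar u^{t-1})-T_t(\bar u^t)\big].
$$

We evaluate $\mathcal L$ on one particular scheme. Start at a minimizer $\bar u^0$ of $U_0$. Given $\bar u^{t-1}$, draw $\bar u^t$ from an optimal distribution in (11) for $g=U_t-T_t$. Given $\bar u^k$, draw $u^*$ from an optimal distribution in the definition of $U_k$. Let $\mathcal F_t$ be generated by $\bar u^0,\dots,\bar u^t$. Then
$$
\mathbb E\big[R_t(\bar u^{t-1})-T_t(\bar u^t)\big]=\mathbb EU_{t-1}(\bar u^{t-1})-\mathbb EU_t(\bar u^t),
$$
$$
\mathbb E\Big[\theta c(u^*)+\sum_tS_t(u^*)\Big]-\text{risk}=\mathbb EU_k(\bar u^k).
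$$
The sum telescopes, and $\mathcal L=\theta-\min U_0$. By (12), the infimum in part (a) is at most $V_k$. The reverse inequality follows by applying part (b) to Algorithm 2.

### D. Hard Instances

**Lemma 1.** *Consider a scheme on a finite probability space with all slacks positive. For all large $N$, there are a random instance and a starting point $u^0$ with the following properties.*

1. *Each $X_p$ is a ball intersected with $k+1$ half-spaces.*
2. *The empirical distribution of $(u_i^0,u_i^*)$ is nonrandom, is supported on $H\times G$, and converges to the law of $(\bar u^0,u^*)$.*
3. *Every $k$-round method, even when given $u^0$, has expected loss at least the risk minus $o(1)$.*

*Proof.* Round the probabilities to multiples of $1/N$. The data of the scheme converge as $N\to\infty$. So there is a fixed $\eta>0$ such that all slacks are at least $4(k+1)\eta$ for large $N$. We work with the rounded scheme. Implied constants do not depend on $N$ or on the method.

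**Step 1: the solution.** List each outcome in proportion to its probability, and assign the $N$ entries to the blocks in uniformly random order. Every random variable of the scheme now gives a vector with $N$ blocks, which we denote by the same symbol. Inner products of these vectors equal the corresponding expectations exactly. Put $u^0=\bar u^0$.

Let $\mathcal I_t$ record the atom of $\mathcal F_t$ assigned to every block. Suppose that $Y$ is a variable of the scheme with $|Y|=O(1)$ and $\mathbb E[Y\mid\mathcal F_t]=0$. For every $\mathcal I_t$-measurable vector $y$,
$$
\mathbb E\big[\langle Y,y\rangle^2\mid\mathcal I_t\big]=O(\|y\|^2/N). \tag{13}
$$
Indeed, given $\mathcal I_t$, the entries of $Y$ sum to zero within each atom and are permuted uniformly, independently across atoms. For an atom with $n\ge2$ blocks, let $\Sigma$ be the covariance matrix of its entries. Two distinct positions have cross-covariance $-\Sigma/(n-1)$. Thus $\sum_iY_i\cdot y_i$ over that atom has variance at most $2\sum_i y_i^\top\Sigma y_i$. Atoms with one block contribute zero. This proves (13).

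**Step 2: the global sets.** Fix a player and omit its index. Put $\eta_t=(k+1-t)\eta$. Call a level $t\in\{1,\dots,k\}$ *split* if $\varphi_t+\eta_t>0$. At such a level, the slack bound gives
$$
\sqrt{A_tB_t}-C_t\ge2(\varphi_t+\eta_t)+2\eta.
$$
In particular, $\sqrt{A_tB_t}\ge\eta$. Define
$$
\tau_t=\frac{2(\varphi_t+\eta_t)}{\sqrt{A_tB_t}-C_t}\in(0,1),\qquad
b_t=\tfrac12\big(\xi^t-\sqrt{B_t/A_t}\,\zeta^t\big),
$$
$$
g_t=\tau_tb_t,\qquad d_t=\xi^t-g_t.
$$
Direct calculation gives $\langle b_t,\xi^t\rangle=\|b_t\|^2$, $\|b_t\|\le\sqrt{B_t}$ and $1-\tau_t\ge\eta/\sqrt{A_tB_t}$. Therefore
$$
\langle g_t,x^*\rangle=-(\varphi_t+\eta_t),\qquad\langle g_t,d_t\rangle\ge0,\qquad\|d_t\|\ge\eta/\sqrt{A_t}. \tag{14}
$$
The entries of $g_t$ and $d_t$ are $O(1)$. We also call level $k+1$ split, with $g_{k+1}=0$ and $d_{k+1}=\xi^{k+1}$. The first identity in (14) holds there too.

Set $g_0=\bar w^0$. For $t=1,\dots,k+1$, define
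$$
n_t=g_{t-1}+d_t\ \text{ if $t$ is split},\qquad n_t=g_t=g_{t-1}+\xi^t\ \text{ otherwise},
$$
$$
h_t=\langle g_{t-1}+\xi^t,x^*\rangle+\varphi_t+\eta_t.
$$
The numbers $h_t$ are nonrandom. These definitions have three consequences.

- By telescoping, $w^*=\sum_{t\text{ split}}n_t$.
- We have $\langle n_t,x^*\rangle\ge h_t$, with equality at split levels.
- We have $h_{t+1}=\langle g_t,x^*\rangle+\varphi_t+\eta_t-\eta$. Thus $h_{t+1}=-\eta$ if $t$ is split, and $h_{t+1}=h_t-\eta$ otherwise.

Choose a fixed $\varrho$ larger than $|x^*|$ at every outcome, and put
$$
X^t=\{y:\ \|y\|\le\varrho,\ \langle n_s,y\rangle\ge h_s\text{ for }1\le s\le t\},\qquad X=X^{k+1}.
$$
The first two consequences show that $(x^*,w^*)$ satisfies (2). For $t\le k$, the set $X^t$ is $\mathcal I_t$-measurable.

**Step 3: one round reveals one level.** Let $t\le k$, let $q$ be $\mathcal I_{t-1}$-measurable, and let $y=\Pi_{X^t}(q)$. We claim that $y\in X$, and hence $y=\Pi_X(q)$, with probability $1-O(1/N)$.

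Fix $s>t$. If some level strictly between $t$ and $s$ is split, write $n_s=Y$. Otherwise write $n_s=g_t+Y$. In both cases $Y$ is a combination of increments at levels above $t$. The vector $y$ is $\mathcal I_t$-measurable and $\|y\|\le\varrho$. By (13), $|\langle Y,y\rangle|\le\eta/2$ with probability $1-O(1/N)$. We check constraint $s$ in three cases.

*Case 1: an intermediate level is split.* Then $h_s\le-\eta$, so the constraint holds.

*Case 2: no intermediate level is split, and neither is $t$.* Then $\langle g_t,y\rangle=\langle n_t,y\rangle\ge h_t\ge h_s+\eta$, so the constraint holds.

*Case 3: no intermediate level is split, but $t$ is.* Then $h_s\le-\eta$, and it suffices to show $\langle g_t,y\rangle\ge-\eta/2$. The point $x^*\in X^t$ is interior to the ball, so the projection has Lagrange multipliers:
$$
(1+\lambda_0)y=q+\sum_{j=1}^t\lambda_jn_j,\qquad\lambda_0,\dots,\lambda_t\ge0.
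$$
Thus $y=y'+\lambda d_t$, where $\lambda\ge0$ and $y'$ lies in $L=\operatorname{span}(q,n_1,\dots,n_{t-1},g_{t-1})$. This space is $\mathcal I_{t-1}$-measurable and has dimension at most $k+1$. Apply (13) to an orthonormal basis of $L$, and use the lower bound on $\|d_t\|$ in (14). With probability $1-O(1/N)$,
$$
\|\Pi_Ld_t\|\le\|d_t\|/2,\qquad\|\Pi_Lg_t\|\le\eta/(4\varrho).
$$
The first inequality gives
$$
\varrho^2\ge\|y\|^2\ge\|y'\|^2-\lambda\|y'\|\|d_t\|+\lambda^2\|d_t\|^2\ge\tfrac34\|y'\|^2.
$$
Hence $\|y'\|\le2\varrho$. The second inequality and (14) now give $\langle g_t,y\rangle\ge\langle g_t,y'\rangle\ge-\eta/2$. A union bound over $s$ proves the claim.

**Step 4: the loss.** Fix the random seed of the method. Run it with projections onto $X_a^t$ and $X_b^t$ in round $t$. By induction, its queries in round $t$ are $\mathcal I_{t-1}$-measurable, and its output is $\mathcal I_k$-measurable.

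Given $\mathcal I_k$, each $u_i^*$ has the conditional law of $u^*$ on its atom of $\mathcal F_k$. So the expected loss of this run is at least the risk. By Step 3, the run coincides with the true run except with probability $O(J_N/N)=o(1)$. The loss is bounded, and the lemma follows. ∎

To prove part (b), take a feasible scheme with risk close to $V_k$. Mix in a small amount of the strictly feasible scheme, and then round $u^*$ to a sufficiently fine finite subset of $G$. The slacks stay positive, $\mathbb Ec$ stays below one, and the risk changes by an arbitrarily small amount. For large $N$, the instances given by Lemma 1 are admissible. This proves Theorem 1. ∎

## Appendix B: Proof of Proposition 1

A quadratic form $Q(u)=\sum_p|\alpha_px_p-\beta_pw_p|^2$ defines a linear function of moment vectors, which we also denote by $Q$. Let $A(m)$ be the sum $A_a+A_b$ for the vector $m$.

**Lemma 2.** *Suppose that Assumption 1 holds for $\Gamma$. Let $m_1,\dots,m_{k+1}\in\mathcal K$ satisfy (6), with $\sum_tQ(m_t)>0$. Let $\vartheta<A(m_{k+1})/\sum_tQ(m_t)$. For every $k$-round method and all large $N$, some instance and starting point give $Q(u^0-u^*)>0$ and*
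$$
\mathbb E\|\hat x-x^*\|^2>\vartheta\,Q(u^0-u^*).
$$

*Proof.* Add a small multiple of the sequence with positive slacks from Appendix A-A, constructed for $\Gamma$. Then approximate each $m_t$ by a finite nonnegative combination of chord moment vectors. The slacks remain positive and the ratio remains above $\vartheta$.

After a common rescaling, these are the moments of a chord scheme. Its risk for the squared distance is $A(m_{k+1})$, and $\mathbb EQ(u^*-\bar u^0)=\sum_tQ(m_t)$. Apply Lemma 1, with $G$ the finite support of the scheme and $O$ the convex hull of its $x$-values. Projecting the output blocks onto $O$ cannot increase their error. ∎

Let $\mu$ and $L$ be the strong monotonicity and Lipschitz constants of $\Gamma$. Every $m\in\mathcal K$ satisfies $\sum_pC_p\ge\mu A(m)$ and $\sum_pB_p\le L^2A(m)$. Thus $A(m)>0$ for $m\ne0$, and $\delta(f)\ge\mu/L$. Appendix A-A gives $\delta(f)<1$. The minimum defining $\delta(f)$ is attained because
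$$
\mathcal K_1=\Big\{m\in\mathcal K:\sum_p(A_p+B_p)=1\Big\}
$$
is compact.

For part (b), take a vector $m$ attaining this minimum. Apply Lemma 2 to (8) with $Q(u)=|x|^2$. The ratio is $\gamma(f)^{2k}$.

For part (a), we may assume $\gamma<1$. Put $\delta=(1-\gamma^2)/(1+\gamma^2)$, so that $0<\delta<\delta(f)$. The compact convex set $\mathcal K_1$ is disjoint from the closed convex cone
$$
\mathcal D=\{m:\ A_p,B_p\ge0,\ C_p\le\delta\sqrt{A_pB_p}\text{ for both }p\}.
$$
Hence some linear function
$$
\sum_p\big(2K_pC_p-\delta M_pA_p-\delta M_p'B_p\big)
$$
is positive on $\mathcal K_1$ and nonpositive on $\mathcal D$. The second property forces $K_p,M_p,M_p'\ge0$ and $K_p^2\le M_pM_p'$. Adding the same small positive number to all three coefficients preserves these inequalities and positivity on $\mathcal K_1$. So we may assume that they are positive.

Set $\beta_p=\sqrt{M_p'}$ and $\alpha_p=K_p/\beta_p$, so that $\alpha_p^2\le M_p$. Define
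$$
R(u)=\sum_p|\alpha_px_p-\beta_pw_p|^2,\qquad T(u)=\sum_p|\alpha_px_p+\beta_pw_p|^2.
$$
On every chord, $T-R\ge\delta(T+R)$, which is equivalent to $R\le\gamma^2T$. Take $\rho_p=\alpha_p/\beta_p$. By Line 2 of Algorithm 1 and (5),
$$
T(u^t-u^*)=T(\tilde u^t-u^*)\le R(u^{t-1}-u^*)\le\gamma^2T(u^{t-1}-u^*).
$$
On chords, $T$ is bounded above and below by positive multiples of $|\Delta x|^2$. This proves the bound for Algorithm 1.

The same inequalities show that the next query $x^t-w^t/\rho$ is closer to $x^*-w^*/\rho$ than the current query, by a factor $\gamma$ in the norm $(\sum_p\alpha_p^2\|\cdot\|^2)^{1/2}$. The next query of the method in [2] is $x^t-\tilde w^t/\rho$, which is the average of these two points. Its error therefore contracts by $(1+\gamma)/2$. By (5), the error in $x^t$ is at most a constant times the error in the query that produced it. ∎

## Appendix C: Proof of Proposition 2

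For part (a), put $\varepsilon^t=x^t-x^*$ and $\psi^t=w^t-w^*-\mu\varepsilon^t$. Strong monotonicity gives $\langle\varepsilon^t,\psi^t\rangle\ge0$ for $t\ge1$. Line 2 of Algorithm 1 and (5), with $\rho=2\mu t$, give
$$
\|(2t+1)\mu\varepsilon^t+\psi^t\|\le\|(2t-1)\mu\varepsilon^{t-1}-\psi^{t-1}\|.
$$
For $t=1$, the right side is $D$. For $t\ge2$, it is at most $\|(2t-1)\mu\varepsilon^{t-1}+\psi^{t-1}\|$. Hence
$$
(2k+1)\mu\|\varepsilon^k\|\le\|(2k+1)\mu\varepsilon^k+\psi^k\|\le D.
$$

For part (b), note that $f$ has partial subgradients at every point of $Z_a\times Z_b$, because it is Lipschitz. Each compact local set has a point with a nonzero normal vector. So each player has a chord that changes only $w_p$. Since $x_p$ also varies, Assumption 1 holds for $\Gamma$.

By maximality of $\mu$, one player, say $a$, has a chord with $\Delta x_b=0$, $\Delta x_a\ne0$ and $\Delta x_a\cdot\Delta w_a=\mu'|\Delta x_a|^2$. Here $\mu'\ge\mu$ can be taken arbitrarily close to $\mu$. Let $h$ be its moment vector, scaled so that $A_a=1$. Then $C_a=\mu'$, $B_a\ge\mu'^2$ and $A_b=C_b=0$. Let $v\in\mathcal K$ have $B_a=1$ and all other entries zero.

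Put $e_t=1/(1+2\mu't)$, and define
$$
m_t=(e_{t-1}-e_t)h+2\mu'v\quad(t\le k),\qquad m_{k+1}=e_kh.
$$
The slacks of player $b$ are zero. For player $a$, we have $\varphi_{a,t}=\mu'e_t$ and $e_{t-1}-e_t=2\mu'e_{t-1}e_t$. Therefore
$$
A_{a,t}B_{a,t}\ge\mu'^2(e_{t-1}-e_t)^2+4\mu'^2e_{t-1}e_t=(\varphi_{a,t-1}+\varphi_{a,t})^2,
$$
and (6) holds.

Apply Lemma 2 with $Q(u)=|2\mu x-w|^2$, for which $Q(u^0-u^*)=D^2$. The ratio is
$$
\frac1{(1+2\mu'k)(Q(h)+2\mu'k)}.
$$
Choosing $\mu'$ close to $\mu$ and then $k$ large makes it exceed $(1-\varepsilon)/(2\mu k)^2$. ∎
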